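# Updating the Local Minima in the Cutting Angle Method without Listing Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batten and Beliakov showed that, when a support vector is added in the cutting angle method, each new local minimum of the auxiliary function comes from one that has disappeared. For arbitrary sequences of $K$ support vectors in fixed dimension $n$, any procedure that lists the new minima needs $\Omega(K^{\lceil n/2\rceil})$ operations in the worst case. We prove that, for fixed $n\ge3$ and $\varepsilon>0$, all local minima can be maintained exactly and on line in $O(K^{(n-2)/3+\varepsilon})$ amortized operations per vector. They are stored in a graph of unions and Cartesian products, which gives their number and a global minimum after every insertion. Ties are allowed. We also prove that, in every sufficiently large fixed dimension, such a graph may need $K^{(1/4+c)n}$ nodes, where $c>0$ is an absolute constant.

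## 1. Introduction

The cutting angle method [1, 2] minimizes a function on the unit simplex by repeatedly minimizing a saw-tooth underestimate, which gains one support vector at each iteration. The main theorem of Batten and Beliakov [3] explains how the list of local minima of the underestimate changes from one iteration to the next.

The same objects are called local upper bounds in multi-objective optimization. Klamroth, Lacour and Vanderpooten [16] give update rules for them, and Dächert et al. [11] accelerate the update by a neighbourhood structure. All these procedures handle every new minimum individually. There can be $\Theta(K^{\lfloor n/2\rfloor})$ minima at one time [5, 15], and $K$ insertions can create $\Omega(K^{\lceil n/2\rceil})$ of them (see Section 6).

A global minimum can be found without listing. Chan [9] finds a largest empty box anchored at the origin in $\tilde O(K^{n/3+\lfloor n/2\rfloor/6})$ time for $n\ge4$. His method also applies to the sum of the sides (see [13]), which is our objective. It solves a single instance, however, and would have to be run again at each iteration. For the related problem of the volume of a union of orthants, insertions in time $\tilde O(\sqrt K)$ are known when $n=3$ [7].

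We show that the whole set of minima can be updated in less time than it takes, in the worst case, to write down the changes. For every fixed $n\ge3$, the first $K$ insertions cost $O(K^{(n+1)/3+\varepsilon})$ operations in total. For $n\ge6$ and small $\varepsilon$, this is below the bound of [9] for one iteration. We also give a lower bound for the kind of representation we use.

Our construction uses a spatial partition of the type introduced by Overmars and Yap [19], of which an on-line version appears in [17]. As in the work of Bringmann [6] and Chan [8, 9], the partition reduces the problem to constraints on two coordinates. The new parts are an on-line structure for such constraints (Section 4) and a way of updating only a small portion of the cells that a new vector crosses (Section 5).

## 2. The cutting angle method

Let $f$ be an increasing, positively homogeneous (IPH) function on $R^n_+$ that is positive on the unit simplex. Its *support vector* at a point $x^k$ is $l^k=(f(x^k)/x^k_1,\dots,f(x^k)/x^k_n)$, where infinite components are allowed. The first $n$ support vectors, the *basis vectors*, are taken at the vertices of the simplex. The auxiliary function is

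$$h_K(x)=\max_{k\le K}\ \min_{i:\ l^k_i<\infty} l^k_ix_i .$$

The method chooses a global minimizer of $h_K$ on the simplex as $x^{K+1}$.

An ordered combination $(l^{k_1},\dots,l^{k_n})$ is *valid* if

(1) $l_i^{k_i}<l_i^{k_j}$ whenever $i\ne j$;

(2) no support vector strictly exceeds the *diagonal* $(l_1^{k_1},\dots,l_n^{k_n})$ in every component.

Valid combinations describe the local minima of $h_K$ in the interior of the simplex [2, 3]. By Theorem 2 of [3], any non-basis vector of a valid combination can be replaced so that the result is valid once that vector is removed from the data. Hence every new valid combination is obtained from an old one by a single substitution. The graph of [3] records these substitutions and has one node for each combination that has ever been valid.

## 3. Combinatorial formulation

Put $p^k_i=1/l^k_i$, with $1/\infty=0$, and let $T_i=1/l_i^i$. We write $p<y$ for strict inequality in every component. Define

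$$Q=\prod_{i=1}^n(0,T_i],\qquad F^K=\{y\in Q:\ p^k<y \text{ for no } k\le K\},$$

and let $M^K$ be the set of maximal elements of $F^K$.

A point $y\in F^K$ is maximal exactly when, for each $i$, some $p^k$ has $p^k_i=y_i$ and $p^k_j<y_j$ for all $j\ne i$. Thus $M^K$ consists of the componentwise reciprocals of the diagonals of valid combinations. We identify it with the set of local minima.

For $y>0$ we have $h_K(y)\le1$ if and only if $y\in F^K$, and every point of $F^K$ lies below a maximal one. By homogeneity and continuity, if $y\in M^K$ has the largest coordinate sum, then $y/\sum_i y_i$ is a global minimizer of $h_K$ on the simplex.

We store $M^K$ in a form used in database theory [18]. A *factorized graph* is a directed acyclic graph in which each node represents a nonempty subset of $R^S$, for some set $S$ of axes. There are three kinds of node:

- a leaf represents an interval, possibly a single point, on one axis;
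- a union node represents the disjoint union of two children on the same axes;
- a product node represents the Cartesian product of two children on disjoint sets of axes.

Comparisons and arithmetic operations have unit cost. Constants in $O(\cdot)$ may depend on $n$ and $\varepsilon$. We can now state the main result.

**THEOREM 1.** *Fix $n\ge3$ and $\varepsilon>0$. Suppose that support vectors arrive one at a time, beginning with the basis vectors. There is a deterministic algorithm which, after each arrival with $K\ge n$, returns a node of a factorized graph representing exactly $M^K$, the number $|M^K|$, and a global minimizer of $h_K$. The first $K$ arrivals take*

$$O\big(K^{(n+1)/3+\varepsilon}\big)$$

*operations in total. Given $j\le|M^K|$, the $j$th element of $M^K$, in an order determined by the graph, can be retrieved in $O(\log K)$ operations.*

No general position is assumed, and each vector may depend on all earlier answers. The proof occupies the rest of this section and Sections 4 and 5.

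*Colours.* To each $p^k$ we attach $n+1$ orthants. The orthant of colour $0$ is $\{y:y>p^k\}$. For $1\le i\le n$, the orthant of colour $i$ is

$$\{y:\ y_i\ge p^k_i,\ \ y_j>p_j^k \text{ for } j\ne i\}.$$

The *colour set* of a point consists of the colours of the orthants containing it. By the description of maximality above, $M^K$ is the set of points of $Q$ whose colour set is exactly $\{1,\dots,n\}$.

*Cuts.* For each real $a$ we introduce two *cuts* $a^-<a<a^+$, lying immediately on either side of $a$. An interval is the set of reals between two cuts $c<c'$, and a cut $e$ is *inside* it if $c<e<c'$. A box is a product of intervals, called its sides. Each of our orthants has the form $\{y:y_i>c_i\text{ for all }i\}$, with one cut $c_i$ on each axis. This notation covers open and closed faces, and therefore ties.

*Tables.* The *table* of a coloured box gives, for each colour set, a node representing the points with that colour set, or a null symbol if there are none. Each of the following operations takes $O(1)$ time and creates $O(1)$ nodes:

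- making the table of an uncoloured interval;
- adding given colours to every point;
- taking the disjoint union of two tables;
- taking the product of two tables, where a pair of points receives the union of their colour sets.

Nodes are never modified. When a node is created, we record its cardinality and, if this is finite, a point with the largest coordinate sum. Both are obtained from the children in $O(1)$ time. It therefore suffices to compute the table of $Q$ after each arrival.

## 4. Two auxiliary results

We maintain partitions of intervals by the following *splitting rule* with capacity $\kappa>0$. Certain cuts, called *items*, arrive over time and are counted with multiplicity. Whenever a part has more than $\kappa$ items inside it, we cut it at a median item. Other cuts may be added to the partition at any time.

**LEMMA 1.** *If $J$ items have arrived, the splitting rule has made at most $2J/\kappa$ cuts.*

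*Proof.* Give a part with $q$ items inside it the potential $\max(0,q-\kappa/2)$. An arrival increases the total potential by at most one, and no cut increases it. When the rule is applied, $q>\kappa$ and each new part has at most $q/2$ items inside. The potential falls from $q-\kappa/2$ to at most $q-\kappa$. ∎

A *quadrant* of a box is an orthant that meets the box and has exactly two of its cuts inside the corresponding sides. Within the box, it depends on only those two axes.

The next lemma combines two known ideas. Cuts are propagated between axes as in fractional cascading [10]. Tables are kept only for connected tuples of intervals, as in the dynamic programming of Guillemot and Marx [14], which also underlies algorithms for bounded twin-width.

**LEMMA 2.** *Fix an integer $r\ge1$, and let $b\ge2$ be an integer. Suppose that fewer than $b^r$ coloured quadrants are inserted into a box, and that $J$ queries are made between insertions. A query specifies a set $S$ of axes and a sub-box on these axes. It asks for the table of this sub-box, coloured by the quadrants whose two axes lie in $S$. All insertions and queries can be processed on line in time $O((b^r+J)b^{n+1})$, with a constant depending only on $n$ and $r$.*

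*Proof.* For each ordered pair of axes $i,j$ and each colour, define the *image* of a cut $c$ on axis $i$ by

$$\varphi(c)=\min\{c_j:\ \text{a quadrant of that colour on axes } i,j \text{ has cuts } c_i\le c \text{ and } c_j\}.$$

If there is no such quadrant, the image is the upper end of side $j$. The function $\varphi$ is nonincreasing.

A *block* is a product of two intervals on different axes. For a given colour, it is *full* if some quadrant of that colour on these axes contains it, *clear* if none meets it, and *mixed* otherwise. Balanced search trees give images and the status of a block in $O(\log b)$ time.

*The partitions.* For each level $\ell=0,\dots,r$ we keep a partition $P_\ell$ of all the sides. It is restarted from the trivial partition after every $b^\ell$ insertions, so level $r$ is never restarted. The period between two restarts is an *epoch*. Each epoch of level $\ell<r$ lies within one of level $\ell+1$. During an epoch we add to $P_\ell$:

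(a) both cuts of every quadrant inserted in that epoch;

(b) if $\ell<r$, the cuts made by the splitting rule with capacity $b$, the items being the cuts of $P_{\ell+1}$;

(c) the cuts made by the splitting rule with capacity $4n^2$, the items being all images of cuts of $P_\ell$, each computed when the cut is made.

After an insertion we treat the levels in decreasing order, applying the rules until they make no more cuts.

Let $m_\ell$ be the largest number of cuts of $P_\ell$ in an epoch, and put $m_{r+1}=0$. A cut has fewer than $n^2$ images. By Lemma 1, the number $z$ of cuts of $P_\ell$ satisfies, at every moment,

$$z\le 2b^\ell+2m_{\ell+1}/b+z/2 .$$

Hence the process terminates, and downward induction gives $m_\ell=O(b^\ell)$. With the items held in search trees, an epoch costs $O(b^{\ell+1}\log b)$ time. All partitions together cost $O(b^{r+1}\log b)$.

*Each part belongs to $O(1)$ mixed blocks of parts.* Let $I<I'$ be parts of $P_\ell$ on axis $i$, and let $Y$ be a part on axis $j$. Suppose that $I\times Y$ and $I'\times Y$ are mixed for the same colour, and let $c$ be the upper end of $I$. Since $I\times Y$ is not clear, $\varphi(c)$ is below the upper end of $Y$. Since $I'\times Y$ is not full, $\varphi(c)$ is above the lower end of $Y$. Thus $\varphi(c)$ is inside $Y$.

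This image has not changed since $c$ was made. Otherwise it would be a cut of a quadrant inserted during the epoch, and by (a) it would be inside no part. It is therefore an item of rule (c). So $Y$ forms mixed blocks with at most $4n^2+1$ parts for each axis and colour.

Given a box, join two of its axes if their block is mixed for some colour. Call the box *connected* if this graph is connected, and *aligned* if all its sides are parts of $P_\ell$. We have shown that each part is a side of $O(1)$ connected aligned boxes.

*Queries.* The procedure $\mathrm{Ask}_\ell(R)$ applies to a box $R$ with $O(b)$ cuts of $P_\ell$ inside each side. We answer a query by $\mathrm{Ask}_0$, which applies to every box.

Divide $R$ by $P_\ell$ into $O(b^n)$ pieces. The table of a piece is the product of the tables of its connected components, with the colours of the full blocks between components added. The table of $R$ is the union of the tables of the pieces. A component with one axis is an uncoloured interval. Each distinct component $R'$ with more than one axis is treated once in the call, as follows.

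- If $R'$ is aligned and its table has been stored in this epoch, take that table and add every colour for which a block of $R'$ is now full.
- Otherwise call $\mathrm{Ask}_{\ell+1}(R')$, which is permitted by (b), and store the answer if $R'$ is aligned.

The first case is correct because, by (a), each quadrant on the axes of $R'$ inserted since the table was stored either contains $R'$ or misses it. At level $r$ no block of parts is mixed, so the recursion ends.

*The number of calls.* A non-aligned component is the intersection of $R$ with a connected aligned box, one of whose sides contains an end of a side of $R$ inside it. Hence each call produces $O(1)$ non-aligned components.

Now consider an aligned component. By (a), a block of two parts that is not mixed cannot become mixed while these parts exist. The component was therefore already connected at the end of the update that created its youngest side. Charge it to that side. Each part is charged $O(1)$ times, and $O(b^\ell)$ parts appear in an epoch. Over all epochs, aligned components cause $O(b^r)$ calls from each level.

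There are $r+1$ levels, so there are $O(b^r+J)$ calls in all. Each costs $O(b^n\log b)$ apart from its recursive calls. ∎

A *section* of a box is obtained by choosing, on each axis, either a subinterval (a *free* side) or a single *fixed* value. Its table describes the resulting colouring of the free axes. If there are no free axes, the table is just a colour set.

Lemma 2 also gives tables of sections. Quadrants with two fixed axes contribute constant colours. Those with one fixed axis contribute, for each free axis and colour, one half-line, which is found from the functions $\varphi$. After cutting the free sides at the ends of these half-lines, we need $O(1)$ queries.

## 5. Fast algorithm

Suppose first that an upper bound $N$ on the number of orthants is known. Fix an integer $m\ge(n+2)/(3\varepsilon)$, and let $b$ be the least integer with $b>n^2$ and $b^{3m}>N$. An orthant *has a corner* in a box if it meets the box and at least two of its cuts are inside the corresponding sides.

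We keep a tree of cells of depth $nm$. The box of a cell $v$ is $Q_v$, and the root has box $Q$. The children of a cell at depth $\ell$ partition its box along axis $(\ell \bmod n)+1$. Let $\ell_i$ be the number of times axis $i$ has been used above depth $\ell$. We maintain the following property.

(3) *For each cell $v$ at depth $\ell$ and each set $S$ of at least two axes, at most $N/b^{\sum_{i\in S}\ell_i}$ orthants meet $Q_v$ and have their cuts inside its sides on all axes of $S$.*

If an orthant meets $Q_v$ without a corner, its trace on $Q_v$ has the form $\{y_i>c\}$. When the trace is the whole box, we take $i=1$ and let $c$ be the lower end of that side. To record these traces, the cell keeps a *threshold* $t_v(i,\gamma)$ for each axis $i$ and colour $\gamma$. Initially it is the upper end of side $i$.

Each new orthant is offered to the root.

**ALGORITHM 1.** (Offer an orthant of colour $\gamma$ to a cell $v$.)

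*Step 1.* If the orthant misses $Q_v$, stop. If it has no corner and its trace is $\{y_i>c\}$, replace $t_v(i,\gamma)$ by $\min(t_v(i,\gamma),c)$ and stop.

*Step 2.* Store the orthant at $v$. If $v$ has depth $nm$, insert it into a structure from Lemma 2 and stop.

*Step 3.* Let $i$ be the axis along which $v$ is divided. For each $S\ni i$ with $|S|\ge2$, apply the splitting rule to this division. The items are the $i$th cuts of the orthants counted for $S$ in (3), and the capacity is the bound in (3) divided by $b$.

*Step 4.* Offer the orthant to each child that was not split. Discard the subtrees of the other children. Build each new child by offering it all orthants stored at $v$, starting from an undivided chain of cells.

Property (3) holds at the root. It passes to the children by Step 3 when $i\in S$, and by inclusion when $i\notin S$. At depth $nm$, its bound is less than one for $|S|=3$. All orthants stored in such a cell are therefore quadrants, and there are at most $\binom n2b^m<b^{m+1}$ of them. Lemma 2 applies with $r=m+1$.

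By Lemma 1, a cell has $O(b)$ children during its whole life. Hence $O(b^\ell)$ cells are ever created at depth $\ell$. Let $N_v$ be the number of orthants ever stored at $v$. By (3), $N_v=O(b^{3m-2\lfloor\ell/n\rfloor})$. Since $\ell-2\lfloor\ell/n\rfloor\le(n-2)m+1$ for $\ell\le nm$, summation over all cells ever created gives

$$\sum_v(N_v+1)=O\big(b^{(n+1)m+1}\big).\tag{4}$$

Apart from the use of Lemma 2, Algorithm 1 costs $O(b)$ times this sum.

We next compute tables. The orthants stored at $v$ are exactly those with a corner in $Q_v$. Let $\mu_v$ be the colouring of $Q_v$ that they define, and let $\lambda_v$ be obtained from $\mu_v$ by adding colour $\gamma$ on each set $\{y_i>t_v(i,\gamma)\}$. At the root, $\lambda_v$ is the colouring we want. For a child $w$ of $v$, the restriction of $\mu_v$ to $Q_w$ is $\lambda_w$.

The *marks* of $v$ are the ends of its sides, together with the cuts of its stored orthants that lie inside these sides. The intervals between consecutive marks are its *atoms*. The colouring $\mu_v$ does not change when one coordinate moves within an atom. Step 3 cuts only at marks of $v$, so every mark of a child is a mark of its parent.

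Each cell has a cache of tables. The cache is emptied whenever a new orthant is stored at that cell. It is kept when a threshold changes.

**ALGORITHM 2.** (Find the table of a section of $Q_v$ under $\lambda_v$.)

*Step 1.* Cut the free sides at the thresholds of $v$. On each of the $O(1)$ pieces, $\lambda_v$ is obtained from $\mu_v$ by adding constant colours.

*Step 2.* Wherever an end of a free side is not a mark, cut off the portion of that side lying in the atom containing this end. Each side becomes at most two such portions and at most one interval between two marks. In each resulting piece, replace every cut-off portion by a fixed value within it. Call the sections so obtained *rounded*. The table of a piece is the product of the table of its rounded section with the omitted, uncoloured intervals.

*Step 3.* Look up the table of each rounded section under $\mu_v$ in the cache. The key consists of its free sides and the atoms containing its fixed values.

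*Step 4.* If the table is absent, compute and cache it. At depth $nm$, use Lemma 2. At smaller depth, apply Algorithm 2 to the nonempty intersections of the section with the children, and take the union.

*Step 5.* Assemble the answer by the table operations of Section 3.

Correctness follows from the properties of $\mu_v$ and $\lambda_v$ just noted. The running time depends on the next lemma. Its amortization is in the spirit of the folklore technique known as "segment tree beats".

**LEMMA 3.** *Suppose that Algorithm 2 is applied to $Q$ at the root any number of times between insertions. Then a cell $v$ computes $O(N_v+1)$ tables in Step 4 during its life.*

*Proof.* A cut is *watched* by $v$ if it is a threshold, or an end of a side, of $v$ or of an ancestor of $v$. The tree has constant depth, so there are $O(1)$ watched cuts. An atom with ends $c<c'$ is *active* if $c\le t\le c'$ for some watched cut $t$ on its axis. There are $O(1)$ active atoms.

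We claim that, in every call at $v$, each fixed value and each end of a free side lies in an active atom or is an end of one. This is clear at the root. Step 1 introduces only watched cuts. Step 2 introduces only ends of active atoms and values within them.

On passing to a child $w$, any new ends are ends of sides of $Q_w$, which are watched by $w$. Any other end or fixed value lies strictly between the ends of a side of $Q_w$, and it lies in, or at an end of, an active atom $A$ of $v$. The marks of $w$ are marks of $v$, so $A$ is contained in an atom of $w$. That atom is active, because $w$ watches every cut that $v$ watches. This proves the claim.

It follows that only $O(1)$ different keys can occur at $v$ while its stored orthants and its active atoms remain unchanged. The stored orthants change $N_v$ times. Between these changes, the active atoms can change only if a watched threshold reaches, leaves or passes a mark of $v$.

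The ancestors of $v$ are the same throughout its life, thresholds only decrease, and marks are never removed. So the relative order of a given threshold and a given mark changes at most twice. There are $O(N_v+1)$ marks. The life of $v$ thus consists of $O(N_v+1)$ periods, and in each of them $O(1)$ tables are computed. ∎

*Proof of Theorem 1.* When a support vector arrives, we offer its $n+1$ orthants to the root and then apply Algorithm 2 to $Q$. The entry for the colour set $\{1,\dots,n\}$ represents $M^K$ and carries the required count and optimal point.

Apart from Step 4, a call takes $O(\log N)=O(\log b)$ time. A table computed above depth $nm$ causes $O(b)$ calls. By Lemma 3 and (4), these costs total $O(b^{(n+1)m+2}\log b)$.

Each of the $O(b^{nm})$ cells at depth $nm$ makes $O(b^m)$ queries to its structure from Lemma 2, again by Lemma 3. That structure costs $O(b^{m+n+2})$ time. The total time is therefore

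$$O\big(b^{(n+1)m+n+2}\big)=O\big(N^{(n+1)/3+(n+2)/(3m)}\big)=O\big(N^{(n+1)/3+\varepsilon}\big).$$

If $N$ is not known, we double it and rebuild whenever it is exceeded. The costs form a geometric series, and the final value of $N$ is $O(K)$.

It remains to justify retrieval. We form every union of many tables as a balanced binary tree. Both recursions have constant depth, and a stored table is built only from intervals and tables of deeper levels. Hence the graph has depth $O(\log K)$. To find the $j$th element, compare $j$ with the cardinality of the first child at a union node, and use quotient and remainder at a product node. This follows $n$ paths to leaves. These leaves are single points, since $M^K$ is finite. ∎

**COROLLARY.** *For fixed $n\ge3$ and $\varepsilon>0$, and every IPH function that is positive on the simplex, the first $K$ iterations of the cutting angle method can be carried out with exact minimization of each auxiliary function in $O(K^{(n+1)/3+\varepsilon})$ operations, in addition to the evaluations of $f$.*

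## 6. Examples

We specify examples by points $p^k\in Q$, which are added to the basis points. If none of these points is strictly below another, then $h_K(p^k)=1$ for every $k$. The corresponding vectors $l^k$ are then support vectors of the IPH function $h_K$ itself.

Our first example is the usual product of staircases (compare [15]). Let $T_i=\rho+2$ for all $i$. For $1\le j\le\lfloor n/2\rfloor$ and $1\le a\le\rho$, take the point with coordinates $(a+1,\rho+2-a)$ on axes $2j-1,2j$ and with all other coordinates equal to $1$. Choosing a pair $(a+2,\rho+2-a)$, $1\le a<\rho$, independently in each of these planes gives $(\rho-1)^{\lfloor n/2\rfloor}$ elements of $M^K$. For odd $n$, their last coordinate is $T_n$.

If $n$ is odd, we go on to insert $(1,\dots,1,a)$ for $a=\rho+1,\rho,\dots,2$. Each insertion replaces all these elements by new ones. In either case $K=\Theta(\rho)$, and the graph of [3] has $\Omega(K^{\lceil n/2\rceil})$ nodes. Table 1 compares the exponents.

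*Table 1.* Exponent of $K$ in the total cost of $K$ insertions, with $\varepsilon$ omitted

| $n$ | 3 | 4 | 5 | 6 | 7 | 11 | 20 |
|---|---|---|---|---|---|---|---|
| Listing the new minima, worst-case lower bound | 2 | 2 | 3 | 3 | 4 | 6 | 10 |
| Theorem 1, upper bound | 4/3 | 5/3 | 2 | 7/3 | 8/3 | 4 | 7 |

The second example limits what any factorized graph can achieve. It encodes a variable by two coordinates, as in [12], and constrains prefixes of variables, as in [13]. Random constraints exclude large products, as in [4]. These devices naturally lead to the exponent $n/4$. To exceed it, we add variables that occupy only one new coordinate each.

**THEOREM 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every fixed $n\ge n_0$ and every sufficiently large $K$, some IPH function has a set of at most $K$ support vectors, including the basis vectors, whose local minima cannot be represented by a factorized graph with fewer than $K^{(1/4+c)n}$ nodes. This remains true if unions are allowed to overlap.*

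*Proof.* The notation in this proof is independent of Sections 4 and 5. Put

$$\eta=10^{-4},\quad \Delta=10^9,\quad m=100\Delta,\quad k=m/10,\quad s=\lfloor n/(2\Delta+1)\rfloor,\quad E=\Delta s.$$

*A multigraph.* We need a directed multigraph with $s$ vertices, $E$ edges and a loop at every vertex. For all vertex sets $U,U'$, the number of edges from $U$ to $U'$ must differ from $E|U||U'|/s^2$ by at most $\eta E$. Take the $s$ loops and $E-s$ independent uniform ordered pairs. By Hoeffding's inequality, a given pair $U,U'$ fails with probability at most $2e^{-\eta^2E/2}=2e^{-5s}$. There are $4^s$ pairs, so such a multigraph exists.

*Forbidden prefixes.* Let $b$ be a large integer, $P=b^{m+k}$ and $H=b^{m-k}$. Each edge $e$ has an integer variable $\beta_e\in[0,P)$, written with $m+k$ digits in base $b$. For each ordered pair of distinct edges $e,e'$ and each integer $\alpha\in[m-k,m+k]$, consider all pairs formed by a prefix of length $\alpha$ for $\beta_e$ and a prefix of length $2m-\alpha$ for $\beta_{e'}$. Forbid each pair independently with probability $1/2$.

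This defines a number $q$ of relations that does not depend on $b$. The expected proportion of assignments $(\beta_e)$ containing no forbidden pair is $2^{-q}$. So this proportion is at least $2^{-q-1}$ with probability at least $2^{-q-1}$.

Let $t=\lceil4m\log_2b\rceil$. The probability that some relation allows all pairs between two sets of $t$ prefixes is at most $qb^{2mt}2^{-t^2}$, which tends to zero as $b$ grows. For large $b$, we can thus fix relations that allow a constant proportion of all assignments and contain no allowed $t\times t$ block.

*The points.* We use an integer grid. A vertex $u$ has one coordinate $z_u\in[0,H)$. An edge $e$ has two coordinates

$$y_e=H\beta_e+\xi_e,\qquad y'_e=H\beta'_e+\xi'_e,$$

where $\beta_e,\beta'_e\in[0,P)$ and $\xi_e,\xi'_e\in[0,H)$. The remaining $n-2E-s$ coordinates take only the value $0$.

Let $G$ be the set of grid points that have no forbidden pair of prefixes and satisfy, for each edge $e=(u,v)$,

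$$\beta_e+\beta'_e=P-1,\qquad \xi_e+z_u=\xi'_e+z_v=H-1.\tag{5}$$

A point of $G$ is determined by the $\beta_e$ and the $z_u$, and $|G|=\Omega(P^EH^s)$. We exclude three families of orthants from the grid.

(i) For each edge and $1\le\beta<P$, exclude $\{y_e\ge H\beta,\ y'_e\ge H(P-\beta)\}$. This enforces $\beta_e+\beta_e'\le P-1$.

(ii) For each edge $e=(u,v)$, $0\le\beta<P$ and $1\le\xi<H$, exclude
$$\{y_e\ge H\beta+\xi,\ \ y'_e\ge H(P-1-\beta),\ \ z_u\ge H-\xi\}.$$
Do the same with $y_e,y_e'$ interchanged and $v$ in place of $u$. When $\beta_e+\beta_e'=P-1$, these exclusions say exactly that $\xi_e+z_u\le H-1$ and $\xi'_e+z_v\le H-1$.

(iii) A prefix describes an interval $[\underline\beta,\overline\beta]$. When $\beta_e+\beta'_e=P-1$, the variable $\beta_e$ has this prefix exactly when $y_e\ge H\underline\beta$ and $y'_e\ge H(P-1-\overline\beta)$. For each forbidden pair, exclude the orthant given by the four resulting inequalities.

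There are $O(b^{2m})$ orthants. Among the remaining grid points, $G$ is exactly the set of maximizers of

$$4EH\sum_e(\beta_e+\beta'_e)+\sum_{e=(u,v)}(\xi_e+\xi'_e+z_u+z_v).$$

This is a sum of strictly increasing functions of the individual coordinates. In particular, the points of $G$ are maximal.

To return to Section 3, shift the grid by $2$ in each coordinate and let $T_i$ be the largest shifted value on axis $i$. Replace each excluded orthant $\{y\ge a\}$ by the point $p=a+(1,\dots,1)$, with unspecified coordinates of $a$ equal to $0$. Points strictly above other points can be dropped. The elements of the resulting set $M^K$ have positive integer coordinates. Those with no coordinate equal to $1$ are exactly the shifted maximal remaining grid points.

Given a graph for $M^K$, weight its leaves by the summands above, giving the value $1$ the weight $-\infty$. At each union node, keep only the children with the largest attainable total weight. After shifting back, we have a graph for $G$ with no more nodes. It remains to bound the size of such a graph.

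*Depth of an edge.* Let $X$ be a nonempty set of points on some of the axes, including both axes of an edge $e$. Its *depth* $d_X(e)$ is the greatest $\alpha\le m+k$ such that $\beta_e$ has fewer than $t$ different prefixes of length $\alpha$ on $X$. Call $e$ *loose* in $X$ if $d_X(e)<m+k$.

If $X\times X^*\subseteq G$, with $e$ loose in $X$ and $e'$ loose in $X^*$, then

$$d_X(e)+d_{X^*}(e')\ge2m-1.\tag{6}$$

Otherwise $\alpha=\max(d_X(e)+1,m-k)$ would give an allowed $t\times t$ block.

*Covering $G$ by products.* We use an orientation argument of the kind familiar from tree-width. For a node $g$, let $A_g$ be the set it represents. Let $B_g$ be the set of points $y$ on the other axes such that $A_g\times\{y\}\subseteq G$. If $X$ is one of $A_g,B_g$, write $X^*$ for the other.

Call $X$ *light* if it has at most $0.55E$ loose edges and, in addition, either all its edges have depth at least $m$, or $X^*$ has more than $0.55E$ loose edges. At least one of $A_g,B_g$ is light. Indeed, if one has more than $0.55E$ loose edges, the other is light, and otherwise we apply (6). The set $B_g$ at the root and the set $A_g$ at a leaf are light, since they have no edges.

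Given $y\in G$, walk down from the root, keeping $y\in A_g\times B_g$ and $B_g$ light. At a union node, consider a child containing the projection of $y$. At a product node, consider both children. Move to a considered child if the set it represents is not light, and otherwise stop.

When the walk stops, $y$ lies in a product $A_{g'}\times B_g$ or $A_{g_1}\times A_{g_2}\times B_g$ of light sets. Thus $G$ is covered by at most two such products per node. In each of them, for every factor $X$, the product of the other factors is contained in $X^*$.

*The size of one product.* Fix such a product $\Pi\subseteq G$, and write $d(e)=d_\Pi(e)$. Call an edge *rigid* if it is not loose in $\Pi$, and let $R$ be the number of rigid edges. By (5), an edge whose axes lie in different factors has constant $\beta_e$, and so is rigid. Let $V$ be the number of vertices $u$ for which $z_u$ is constant on $\Pi$. Then

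$$|\Pi|\le t^E\,b^{-W}P^EH^s,\qquad\text{where}\quad W=\sum_e d(e)+(m-k)V.\tag{7}$$

We first show that

$$\sum_e d(e)\ge(m-1)E+k\min(R,E/10).\tag{8}$$

This is clear if all depths are at least $m$. Otherwise let $m-\delta$ be the least depth, attained in a factor $X$. Since $X$ is light, $X^*$ has more than $0.55E$ loose edges. By (6), $\delta\le k$, and every edge not contained in $X$ has depth at least $m-1+\delta$. The remaining edges, fewer than $0.45E$ in number, have depth at least $m-1-\delta$. A rigid edge exceeds either estimate by at least $k-\delta$. The sum is therefore at least $(m-1)E+\delta E/10+(k-\delta)R$, which proves (8).

If $R\ge\eta E$, the last term of (8) is at least $ms$.

Suppose instead that $R<\eta E$. Group the vertices with nonconstant $z_u$ according to the factor containing their axis. Let the groups $U_1,U_2,U_3$ have sizes $\sigma_1s\ge\sigma_2s\ge\sigma_3s$, where a group may be empty. By (5), if $u$ belongs to one of these groups, then every edge coordinate that determines $z_u$ lies in the same factor as $z_u$.

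Edges from $U_1$ to $U_2$ are thus rigid. Hence $\sigma_1\sigma_2\le2\eta$, which gives $\sigma_3\le\sigma_2\le0.015$. Also, every edge with an end in $U_1$ is either rigid or loose in the factor of $U_1$, so there are at most $(0.55+\eta)E$ such edges. Hence $(1-\sigma_1)^2\ge0.45-2\eta$, which gives $\sigma_1\le0.33$. Therefore $V\ge0.64s$ and $(m-k)V\ge0.576\,ms$.

In both cases, since $E=0.01\,ms$, we obtain $W\ge mE+0.566\,ms$. By (7), the graph has $\Omega(b^{mE+0.566ms}/\log^Eb)$ nodes. Take $b=\Theta(K^{1/(2m)})$ so that there are at most $K$ vectors. For large $K$, the number of nodes is then at least $K^{E/2+0.28s}$. Finally,

$$E/2+0.28s\ge(n-2\Delta)/4+0.03s\ge(1/4+10^{-11})\,n$$

for all sufficiently large $n$. ∎

Gorbachev and Künnemann [13] ask whether the empty anchored box problem admits a lower bound with exponent above $n/4$. Theorem 2 gives such a bound for factorized representations of all the maximal boxes. It does not answer their question for general algorithms.

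## 7. Conclusion

For every fixed $n\ge3$, the local minima of the auxiliary function can be maintained exactly in $O(K^{(n-2)/3+\varepsilon})$ amortized operations per support vector. In the worst case over sequences of support vectors, this is faster by a power of $K$ than every procedure that lists the new minima. For factorized graphs, the coefficient $1/3$ of $n$ in the exponent cannot be lowered to $1/4$. We have not determined the best coefficient.

The upper bound holds for every run of the cutting angle method. The examples of Section 6 use prescribed evaluation points, and we do not claim that the method itself selects such points. The constants in our algorithm grow quickly with $n$ and $1/\varepsilon$, and we have not tested it numerically.
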